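# Block-to-Block Distribution Matching to Within One Bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A block-to-block matcher maps one of $M$ equally likely messages to $n$ symbols that imitate a memoryless, non-uniform target on a finite alphabet. We ask how large $M$ can be if the encoder may randomize, the probability of decoding error is at most $\epsilon$, and the unnormalized informational divergence is at most $\delta$. For every $n$, we bound $\ln M$ by an explicit quantile of the self-information perturbed by an independent random variable. For fixed $(\epsilon,\delta)\ne(0,0)$, the bound is achieved up to $O(n^{-1/2})$. For a small constant $c>0$ and large $n$, it gives the maximum number of input bits to within one bit whenever $\epsilon\le 1/2$, $\delta\le cn$ and $\epsilon+\delta\ge e^{-cn}$. The matchers need polynomially many operations on real numbers. For fixed $\epsilon<1$ and an encoder limited to $r$ random bits, the least divergence over all $M$ is shown to be $(1-\epsilon)\ln^+\frac{\sqrt n}{1+r}+O(1)$.

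## I. Introduction

A distribution matcher turns uniformly distributed data into symbols that look as if they were drawn from a target distribution, in such a way that the data can be recovered. A block-to-block (b2b) matcher does this with fixed input and output lengths. Böcherer and Amjad [1] allow a random encoder and a small probability of error. They prove for binary targets that the largest rate is the entropy $H$, provided that the probability of error and the informational divergence (I-divergence) per symbol vanish. This determines the number of input bits up to a term $o(n)$.

Later work has concentrated on zero error. The I-divergence of the best one-to-one matcher grows as $\frac12\ln n$ [2], [3], [4], and constant composition matchers [5] attain this growth for binary targets. One-to-many matchers reach an exponentially small I-divergence at rates close to $H$ with a vanishing rate of random bits [6]. The trade-off between I-divergence and randomness is raised as a question in [2].

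Error and I-divergence compete with each other. For example, take two messages and the target $(0.8,0.2)$ on two words. The first word is decoded to a single message, and that message has probability $0.5$. An exact match therefore forces an error with probability $0.3$. To avoid errors we must output $(0.5,0.5)$ and accept a positive I-divergence.

The two ends of this trade-off are equivalent to extracting a uniform random number from the target. Zero I-divergence corresponds to the variational distance criterion, and zero error corresponds to a reversed I-divergence criterion [6, Prop. 1]. Hayashi solved both extraction problems up to $o(\sqrt n)$ [7, Secs. IV and VI]. Exponents and one-shot bounds for the first problem are given in [8], [9].

In this work, we determine the trade-off between the two ends and reduce the remainder to a vanishing term. The target is memoryless and non-uniform on a fixed finite alphabet, and $\iota$ is the self-information of a block drawn from it. For $0\le\epsilon<1$ and $\delta\ge0$, not both zero, let $p\ge\epsilon$ be the number for which the binary I-divergence $d(\epsilon\|p)$ equals $\delta$. Let $X$ be standard exponential and let $U$ be uniform between $\epsilon/p$ and $(1-\epsilon)/(1-p)$, with $\iota,X,U$ independent. Our main result is that the largest number of messages $M^*$ satisfies
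$$
\ln M^*=\big(p\text{-quantile of }\iota+X-\ln U\big)-O\!\left(\sqrt{\frac{1+|\ln\frac p{1-p}|}{n}}\right).
$$
This holds for large $n$, uniformly as long as $|\ln\frac p{1-p}|$ is at most a small multiple of $n$. For fixed $\epsilon$ and $\delta$, it gives $\ln M^*=nH+\sqrt{nV}\,\Phi^{-1}(p)+O(1)$, where $V$ is the varentropy, and we identify the bounded term. To our knowledge, even the $\sqrt n$ term is new when $\epsilon$ and $\delta$ are both positive.

The idea is to choose the output distribution first and to build the code afterwards. Words that are more likely than a message cause unavoidable errors. We show that a greedy assignment of words to messages causes essentially no other errors. The greedy rule is the most-likely-first algorithm of [6], known in scheduling from [10]. The best output distribution clips a likelihood ratio at two thresholds, as in robust testing [11] and in the smoothing of divergences [12].

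Sec. II states the problem and Sec. III proves the converse. Sec. IV describes the matcher and Sec. V proves that it meets the converse. Sec. VI treats encoders with limited randomness, and Sec. VII evaluates an example.

## II. Problem Statement

### A. Matching

The target $P_Y$ is positive and non-uniform on a finite alphabet $\mathcal Y$. We write $Q=P_Y^n$ and call the elements of $\mathcal Y^n$ *words*. Logarithms are natural.

The message $W$ is uniform on $\{1,\dots,M\}$. The encoder outputs a word $\tilde Y^n=f(W,S)$, where the *seed* $S$ is independent of $W$ and unknown to the decoder. The decoder outputs $\varphi(\tilde Y^n)$. Let $P$ be the distribution of $\tilde Y^n$. An *$(\epsilon,\delta)$-matcher* satisfies
$$
\Pr(\varphi(\tilde Y^n)\ne W)\le\epsilon,\qquad \mathbb D(P\|Q)\le\delta .
$$
Except in Sec. VI, the seed is uniform on $[0,1)$, so that every random mapping is allowed, as in [1]. We denote by $M^*$ the largest $M$ for which an $(\epsilon,\delta)$-matcher exists, and by $m^*$ the largest $m$ for which one exists with $M=2^m$.

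### B. Self-Information

Let $H$, $V>0$ and $\mu$ be the mean, variance and third central moment of $-\ln P_Y(Y)$, and put $\sigma=\sqrt{nV}$. The target is *lattice* if the numbers $\ln P_Y(\cdot)$ lie in an arithmetic progression. Binary targets are lattice. The standard normal distribution function is $\Phi$.

Let $\iota(y)=-\ln Q(y)$, and write $\iota$ for $\iota(Y^n)$ with $Y^n\sim Q$. Let $X$ be an independent exponential random variable with mean one. We denote the distribution function of $\iota+X$ by $G$, its density by $g$, and put $\bar G=1-G$. Conditioning on $\iota$ gives
$$
G(t)=\sum_y\big(Q(y)-e^{-t}\big)^+,\quad g(t)=e^{-t}\,|\{y:\iota(y)\le t\}|,\quad \bar G(t)=g(t)+\Pr(\iota>t).\tag{1}
$$
Consequently, for $s>0$,
$$
\sum_y\Big(sQ(y)-\frac1M\Big)^+=sG(\ln sM),\qquad \sum_y\min\Big\{sQ(y),\frac1M\Big\}=s\bar G(\ln sM).\tag{2}
$$

### C. The Quantile

Let $0\le\epsilon<1$ and $\delta\ge0$, not both zero. Define $p\in[\epsilon,1)$ and $\beta\le1\le\alpha$ by
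$$
\alpha=\frac{1-\epsilon}{1-p},\qquad \beta=\frac\epsilon p,\qquad d(\epsilon\|p):=(1-\epsilon)\ln\alpha+\epsilon\ln\beta=\delta ,
$$
with $0\ln0=0$. Let $U$ be uniform on $[\beta,\alpha]$ and independent of $(\iota,X)$. In particular, $U=1$ if $\delta=0$. Define $q$ and $\theta$ by
$$
\Pr(\iota+X-\ln U\le q)=\mathbb E\,G(q+\ln U)=p,\qquad \theta=\sqrt{\frac{1+|\ln\frac p{1-p}|}{n}} .\tag{3}
$$
The definition of $p$ implies
$$
p\ge\max\{\epsilon,1-e^{-\delta}\},\qquad \ln\frac1{1-p}\le\frac{\delta+\ln2}{1-\epsilon}.\tag{4}
$$

Below, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they and the constants implied by $O(\cdot)$ and $\asymp$ depend only on $P_Y$.

## III. Converse

Define the *overflow* of $P$ as $\omega(P)=\sum_y(P(y)-1/M)^+$. This quantity also appears in the converse for randomness extraction [8], [9]. For $0\le b\le a$, define
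$$
P_{a,b}(y)=\min\{aQ(y),1/M\}+(bQ(y)-1/M)^+ .
$$

**Proposition 1.** *A matcher with output distribution $P$ has probability of error at least $\omega(P)$. If $\omega(P)\le\epsilon$ and $0<b\le a$, then*
$$
\mathbb D(P\|Q)\ge1-a+(1-\epsilon)\ln a+\epsilon\ln b+\int_b^aG(\ln sM)\,ds.\tag{5}
$$
*For $\epsilon=0$, we may also take $b=0$. Equality holds if $P=P_{a,b}$ and $\omega(P)=\epsilon$.*

*Proof.* The event $\{\tilde Y^n=y,\ W=\varphi(y)\}$ has probability at most $\min\{P(y),1/M\}$. Summing over $y$ bounds the probability of correct decoding by $1-\omega(P)$.

Let $k(u)=a$ for $u\le1/M$ and $k(u)=b$ for $u>1/M$. With $\omega=\omega(P)$, we have
$$
\mathbb D(P\|Q)=1+(1-\omega)\ln a+\omega\ln b+\sum_y\int_0^{P(y)}\ln\frac{u}{k(u)Q(y)}\,du .
$$
Each integrand increases in $u$ and changes sign at $P_{a,b}(y)$. The integral is therefore smallest for $P(y)=P_{a,b}(y)$, where it equals
$$
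-\int_0^a\min\{sQ(y),1/M\}\frac{ds}s-\int_0^b(sQ(y)-1/M)^+\frac{ds}s .
$$
By (2), the sum of these values is $-a+\int_b^aG(\ln sM)\,ds$. Since $b\le a$, replacing $\omega$ by $\epsilon$ cannot increase the bound. If $\epsilon=0$, then $P(y)\le1/M$ for all $y$ and the terms with $b$ are absent. ∎

**Proposition 2.** *For every $n$, we have $\ln M^*\le q$.*

*Proof.* If $\delta=0$, then $P=Q$ and $G(\ln M)=\omega(Q)\le\epsilon=p$. If $\delta>0$, take $(a,b)=(\alpha,\beta)$ in (5). Because $\alpha-1=(\alpha-\beta)p$, we get
$$
\delta\ge\delta+(\alpha-\beta)\big[\mathbb E\,G(\ln M+\ln U)-p\big].
$$
In both cases $\mathbb E\,G(\ln M+\ln U)\le p$. The left side is strictly increasing in $M$ wherever it is positive, so $\ln M\le q$. ∎

*Remark.* If $\epsilon<1$ is fixed and $\delta=o(n)$, then $1-p\ge e^{-o(n)}$ by (4). The Chernoff bound and $\Pr(-\ln U>t)\le e^{-t}$ then give $q\le nH+o(n)$. Proposition 2 thus contains the converse of [1], in strong form.

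## IV. Code Construction

### A. Encoder and Decoder

Let $P$ be any distribution on $\mathcal Y^n$. List its support as $y_1,y_2,\dots$, with probabilities $P_1\ge P_2\ge\cdots$. The *load* of a message is the total probability of the words assigned to it. We assign the words in this order, each to a message whose current load is smallest. The decoder maps a word to its message.

Let $\ell_v$ be the final load of message $v$. The loads sum to one, so
$$
\Delta:=\sum_v(1/M-\ell_v)^+=\sum_v(\ell_v-1/M)^+ .
$$
Lay out the words of $v$ along $[0,\ell_v)$ in their order, as intervals whose lengths are their probabilities. Concatenate the *deficits* $[\ell_v,1/M)$ in the order of the messages, and do the same with the *excesses* $[1/M,\ell_v)$. This gives two intervals of length $\Delta$, which we identify.

To encode $v$, draw $x$ uniformly from $[0,1/M)$. If $x<\ell_v$, output the word that covers $x$. Otherwise, output the word that covers the corresponding point of the excesses. The output distribution is exactly $P$, and the probability of error is $\Delta$. If all values of $P$ are multiples of $1/(MK)$, then so are all endpoints, and a uniform seed with $K$ values suffices.

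**Proposition 3.** *Either $\Delta=\omega(P)$, or there is an index $i>M$ such that*
$$
\Delta<MP_i-\sum_{j>i}P_j\tag{6}
$$
*and all loads exceed $1/M-P_i$. If the values of $P$ are multiples of $1/(MK)$, then this index satisfies $P_i\ge2/(MK)$.*

*Proof.* Before each assignment, the total load is less than one. Words are therefore given only to messages with load below $1/M$. The first $M$ words go to different messages, and all later words have probability below $1/M$. If no later word lifts a load above $1/M$, the total excess is $\omega(P)$.

Otherwise, let $y_i$ be the last word that does so. Just before it is assigned, all loads exceed $1/M-P_i$, so the total deficit is less than $MP_i$. Each word after $y_i$ reduces the deficit by its full probability, which gives (6). Finally, if all loads are multiples of $1/(MK)$, a word of probability $1/(MK)$ cannot lift a load from below $1/M$ to above $1/M$. ∎

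### B. Complexity

Suppose $P$ is constant on each of $T$ *blocks* that partition $\mathcal Y^n$, where a block is a lexicographic interval of a type class. For $P_{a,b}$, the blocks are the type classes and $T\le(n+1)^{|\mathcal Y|}$.

We process one block at a time. The messages are kept in intervals, such that all messages of an interval have received the same number of words from each block. For a block with $B$ words of probability $x$, the greedy rule selects the $B$ smallest of the numbers $\ell_v+jx$, where $j\ge0$ and $\ell_v$ is the current load. We break ties by $v$, so at most one interval is split. The cut-off is found by bisection on the integer part of its ratio to $x$, followed by sorting the fractional parts.

The result is a table with $O(T^2)$ entries. Words of one block are interchangeable, so we deal them out lexicographically to the messages in increasing order. Encoding and decoding then consist of table look-ups, divisions with remainder, and ranking or unranking within a type class [13]. Building the table and using it take a number of arithmetic operations on real numbers that is polynomial in $n$ and $T$.

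## V. Analysis

### A. Local Estimates

Let $\lambda(t)=\ln(G(t)/\bar G(t))$. Its right derivative is $\lambda'=g/(G\bar G)$.

**Proposition 4.** *There is a $c_0>0$ such that the following holds for large $n$.*

*(a) We have $g(t)\le C/\sqrt n$ for all $t$. For fixed $A$ and $|t-nH|\le A\sqrt n$, we have $g(t)\asymp1/\sqrt n$, with constants depending on $A$.*

*(b) If $|\lambda(t)|\le c_0n$, then $\lambda'(t)\asymp\sqrt{(1+|\lambda(t)|)/n}$ and $\lambda'(t)\le1/8$.*

*(c) Let $G(t_0)=p$ and $|\lambda(t_0)|\le c_0n/2$. For $|t-t_0|\le1/\theta$,*
$$
g(t)\asymp\theta p(1-p),\qquad \Big|\ln\frac{G(t)}p\Big|+\Big|\ln\frac{\bar G(t)}{1-p}\Big|\le C\theta|t-t_0| .\tag{7}
$$
*For all $t$,*
$$
g(t)\le C\theta p(1-p)\,e^{|t-t_0|/4}.\tag{8}
$$

*Proof.* We use exponential tilting, as in [14]. Let $\psi(s)=\ln\mathbb E\,P_Y(Y)^{-s}$ for $|s|\le1/2$, and put $Q_s(y)=Q(y)e^{s\iota(y)-n\psi(s)}$. Set $t=n\psi'(s)$, $Z=\iota-t$ and $I=st-n\psi(s)\asymp ns^2$. Then $Q=e^{-I}e^{-sZ}Q_s$.

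The Berry–Esseen theorem [15, Sec. XVI.5] applies uniformly in $s$. Hence there is a constant $B$ such that, under $Q_s$, the variable $Z$ falls into any interval of length $B$ with probability $O(1/\sqrt n)$. This probability is $\asymp1/\sqrt n$ if the interval lies in $[-\sqrt n,\sqrt n]$. Summing over such intervals gives
$$
\begin{aligned}
g(t)&=e^{-I}\,\mathbb E_s[e^{(1-s)Z};Z\le0]\asymp e^{-I}/\sqrt n,\\
\bar G(t)&=g(t)+e^{-I}\,\mathbb E_s[e^{-sZ};Z>0]\asymp e^{-I}/(1+s\sqrt n)&&(s\ge0),\\
G(t)&=e^{-I}\,\mathbb E_s[(1-e^Z)e^{-sZ};Z\le0]\asymp e^{-I}/(1+|s|\sqrt n)&&(s\le0).
\end{aligned}
$$
The first line gives the second claim of (a). The first claim follows from $g(t)=\mathbb E[e^{\iota-t};\iota\le t]$ and the bound on intervals for $s=0$.

Both $G$ and $\bar G$ are $\asymp1$ at $s=0$. By monotonicity, $G\bar G\asymp e^{-I}/(1+|s|\sqrt n)$ for all $|s|\le1/2$. Thus $\lambda'\asymp|s|+1/\sqrt n$ and $1+|\lambda|\asymp1+ns^2$. At $s=\pm1/2$, we have $\pm\lambda\asymp n$. Choosing $c_0$ small proves (b).

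By (b), the function $\sqrt{1+|\lambda|}$ has slope $O(1/\sqrt n)$ on the range $|\lambda|\le c_0n$. Since $1/\theta\le\sqrt n$, it changes by $O(1)$ on $|t-t_0|\le1/\theta$. This interval therefore lies in the range, and $\lambda'\asymp\theta$ on it. Each of $\ln G$, $\ln\bar G$ and $\ln(G\bar G)$ is a $1$-Lipschitz function of $\lambda$, which gives (7).

For $t$ in the range, put $x=|\lambda(t)-\lambda(t_0)|\le|t-t_0|/8$. Then $G\bar G\le p(1-p)e^x$ and $\lambda'\le C\theta e^x$, which gives (8). Above the range, $g\le\bar G\le e^{-c_0n}$. Below its left endpoint $t_-$, we have $g(t)\le\Pr(\iota\le t_-)=G(t_-)+g(t_-)\le2e^{-c_0n}$. Both bounds are smaller than $\theta p(1-p)$ for large $n$. ∎

### B. Achievability

**Proposition 5 (main result).** *There are constants $c_1,C,n_0>0$, depending only on $P_Y$, with the following property. If $n\ge n_0$ and $|\ln\frac p{1-p}|\le c_1n$, then $C\theta<\ln2$ and*
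$$
q-C\theta\le\ln M^*\le q,\qquad \Big\lfloor\frac{q-C\theta}{\ln2}\Big\rfloor\le m^*\le\Big\lfloor\frac q{\ln2}\Big\rfloor .
$$
*The lower bounds are attained by matchers that need polynomially many arithmetic operations in $n$. If also $\epsilon\ge e^{-c_1n}$, such a matcher attains $M^*$ exactly.*

By (4), the hypothesis holds for large $n$ if $\epsilon\le1/2$, $\delta\le cn$ and $\epsilon+\delta\ge e^{-cn}$, with $c$ small. The gap $C\theta$ tends to zero if $\epsilon\le1/2$, $\delta=o(n)$ and $\epsilon+\delta\ge e^{-o(n)}$.

*Proof.* The upper bounds follow from Proposition 2. We take $c_1\le c_0/8$. The constants below do not depend on $c_1$, and $\theta\le\sqrt{2c_1}$ for large $n$, so we may assume that $\theta$ is as small as needed. Write $U=\beta(1-\xi)+\alpha\xi$ with $\xi$ uniform on $[0,1]$. Note that $\alpha\xi\le U\le\alpha$ and $\ln\alpha\le c_1n+1$.

*Location of the quantile:* Let $G(t_0)=p$ and $t_1=q+\ln\alpha$. We claim that
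$$
0\le t_1-t_0\le C.\tag{9}
$$
By (3), $G(t_1)\ge p\ge\mathbb E\,G(t_1+\ln\xi)$, so $x:=t_1-t_0\ge0$. Suppose $x\ge2$. By (7), the positive part of $G(t_1+\ln\xi)-p$ has mean at least $c\theta p(1-p)$, as we see from the event $\xi\ge1/e$. By (8), its negative part has mean
$$
\int_0^\infty g(t_0-u)e^{-x-u}\,du\le C\theta p(1-p)e^{-x}.
$$
The second mean is at least the first, so $x\le C$.

Now let $M$ be any integer with $\kappa:=q-\ln M\in[0,1]$. By (9), $\ln M-1\ge t_0-c_1n-3$. Proposition 4(b) then gives
$$
\lambda(\ln M-1)\ge-2c_1n.\tag{10}
$$

*Output distribution:* If $G(\ln M)\le\epsilon$, put $a=b=1$, so that $P_{a,b}=Q$. Otherwise, let $b\ge0$ and $a$ be the smallest solutions of
$$
bG(\ln bM)=\epsilon,\qquad a\bar G(\ln aM)=1-\epsilon .\tag{11}
$$
By (2), the left sides are continuous, nondecreasing and piecewise linear, with polynomially many pieces. We show that solutions exist, and we bound them.

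Put $r=\max\{\beta/\alpha,\theta^2\}$ and
$$
a_+=\alpha e^{C_1\theta},\qquad b_+=\alpha r\,(e/r)^{C_1\theta}.
$$
Here $C_1$ is a large constant, and $\theta$ is so small that $C_1\theta\ln(e/\theta^2)\le1/2$. By (9),
$$
|\ln(a_+M)-t_0|\le C,\qquad |\ln(b_+M)-t_0|\le C\ln(e/r)\le1/\theta ,
$$
where $C$ does not depend on $C_1$. For large $C_1$, (7) yields
$$
a_+\bar G(\ln a_+M)\ge\alpha(1-p)=1-\epsilon,\qquad b_+G(\ln b_+M)\ge\alpha rp\ge\epsilon .
$$
Thus (11) has solutions with $b<1<a\le a_+\le2\alpha$ and $b\le b_+$.

In both cases, $P:=P_{a,b}$ is a distribution with $\omega(P)\le\epsilon$. By Proposition 1, it has the least I-divergence among all such distributions.

*I-divergence:* We show that, in the case of (11) and for $\kappa\ge C_2\theta$ with $C_2$ a large constant,
$$
\mathbb D(P\|Q)\le\delta-(a-b)\,\theta^2p(1-p).\tag{12}
$$
Let $U'=b(1-\xi)+a\xi$. Then $U'\le U+(b-\beta)^++2C_1\theta\alpha\xi$. If $r=\beta/\alpha$, the monotonicity of $x\ln(e\alpha/x)$ on $(0,\alpha]$ gives
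$$
b-\beta\le2C_1\theta\,\beta\ln(e\alpha/\beta)\le2C_1\theta\,U\ln(e/\xi).
$$
If $r=\theta^2$, then $b\le2\alpha\theta^2\le2\theta^2U/\xi$. Using $\ln(1+x+y)\le x+\sqrt y$ for $x,y\ge0$, we get in both cases
$$
\ln(U'/U)\le C\theta\,\xi^{-1/2}.
$$
When $U'>U$, the interval from $\ln(MU)$ to $\ln(MU')$ lies in $[t_0-1+\ln\xi,\ t_0+C]$. By (8), $g\le C\theta p(1-p)\xi^{-1/4}$ there. Since $\mathbb E\,\xi^{-3/4}<\infty$,
$$
\mathbb E\,G(\ln MU')-\mathbb E\,G(\ln MU)\le C\theta^2p(1-p).
$$
On the other hand, (3), (7) and (9), applied on the event $\xi\ge1/2$, give
$$
p-\mathbb E\,G(\ln MU)\ge c\kappa\theta p(1-p).
$$
So $p':=\mathbb E\,G(\ln MU')$ satisfies $p-p'\ge\theta^2p(1-p)$ if $C_2$ is large. Equality in (5) reads
$$
\mathbb D(P\|Q)=\big[1+(1-\epsilon)\ln a-a(1-p)+\epsilon\ln b-bp\big]-(a-b)(p-p').
$$
The bracket is maximized by $(a,b)=(\alpha,\beta)$, where it equals $\delta$. This proves (12).

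*Probability of error:* Apply the construction of Sec. IV to $P$. Suppose $\Delta\ne\omega(P)$, take $i$ from Proposition 3, and let $t=\iota(y_i)$. Since $P_i<1/M$, we have $P_i=ae^{-t}$ and $t>\ln M$.

Because $P\le aQ$, the words $y_1,\dots,y_i$ all have self-information at most $t$. Hence $M<e^tg(t)$, that is, $MP_i<ag(t)$. The words with self-information above $t$ come after $y_i$ and have total probability $a\Pr(\iota>t)$. By (6) and (1),
$$
0\le\Delta<a\big(2g(t)-\bar G(t)\big).
$$
If $|\lambda(t)|\le c_0n$, then $g(t)\le\bar G(t)/8$, which is impossible. In view of (10), we must have $\lambda(t)>c_0n$. Therefore $\Delta<2\alpha\bar G(t)\le e^{-c_0n/2}$.

We conclude that $\Delta\le\epsilon$, unless $\epsilon<\Delta<e^{-c_0n/2}$. In this remaining case, (10) gives $\frac12G(\ln\frac M2)>\epsilon$. So we are in the case of (11), with $b<1/2$. For $\kappa\ge C_2\theta$, the slack in (12) is then at least $e^{-c_1n}/(8n)$.

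We now modify the encoder: when $x\ge\ell_v$, it outputs the first word of $v$. Such a word exists because $i>M$. The new matcher makes no errors, and its output distribution is within variational distance $\Delta$ of $P$. Write the I-divergence as the mean of $\iota(\cdot)$ minus the entropy. The first term changes by $O(n\Delta)$. The second changes by at most $n\Delta\ln|\mathcal Y|$ plus the binary entropy of $\Delta$. The total change is $O(ne^{-c_0n/2})$, which is less than the slack.

*Rate:* We have built an $(\epsilon,\delta)$-matcher for every $M$ with $C_2\theta\le\kappa\le1$. This includes $M=2^{\lfloor(q-C_2\theta)/\ln2\rfloor}$. By (9), $q\ge t_0-c_1n-1$, and $t_0$ exceeds the least value of $\iota$, so $q\ge cn$ for small $c_1$. Hence $M=\lfloor e^{q-C_2\theta}\rfloor$ is also included, with $\kappa\le(C_2+1)\theta$. This proves the lower bounds.

Finally, let $\epsilon\ge e^{-c_1n}$ and $M=M^*$, for which $\kappa\in[0,1]$. The unmodified matcher has $\Delta\le\epsilon$, and its I-divergence is the least possible. It is therefore an $(\epsilon,\delta)$-matcher. ∎

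### C. Fixed Error and I-Divergence

We use Esseen's expansion [15, Sec. XVI.4]. For a non-lattice target, let $\langle t\rangle=t$. For a lattice target, divide the real line into left-closed cells at the points of the coarsest lattice that carries $\iota$, and let $\langle t\rangle$ be the midpoint of the cell that contains $t$. Then, uniformly in $t$,
$$
\Pr(\iota\le t)=\Phi(x)+\frac{\mu(1-x^2)}{6V\sigma}\Phi'(x)+o(n^{-1/2}),\qquad x=\frac{\langle t\rangle-nH}\sigma .\tag{13}
$$

Fix $(\epsilon,\delta)\ne(0,0)$ and put $z=\Phi^{-1}(p)$. Proposition 5 gives $\ln M^*=q+O(n^{-1/2})$. Substitute $t=q-X+\ln U$ in (13) and take the mean. Since $X-\ln U$ has a finite second moment, a Taylor expansion gives
$$
\mathbb E\,\langle q-X+\ln U\rangle=nH+\sigma z+\frac{\mu(z^2-1)}{6V}+o(1).\tag{14}
$$
The left side is $q+O(1)$. Because $X$ is exponential, its slope in $q$ is bounded away from zero, so (14) determines $\ln M^*$ up to $o(1)$. For non-lattice targets, the solution is
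$$
\ln M^*=nH+\sqrt{nV}\,z+\frac{\mu(z^2-1)}{6V}+2-\frac{\alpha\ln\alpha-\beta\ln\beta}{\alpha-\beta}+o(1),
$$
where the last fraction is read as $1$ if $\delta=0$. No term of order $\ln n$ occurs for any target.

## VI. Limited Randomness

Now let the seed be uniform on $K<\infty$ values. Let $D^*(n,M,K,\epsilon)$ be the least I-divergence of a matcher with probability of error at most $\epsilon$. With $0^0=1$, define
$$
u_j=\frac{j^j}{e\,(j-1)^{j-1}},\qquad \rho(K)=\sum_{j=1}^K\frac1{u_j}.
$$
Since $1+\ln u_j=\int_{j-1}^j(1+\ln u)\,du$, we have $j-1<u_j<j$. Also $u_j\ge j/e$. Thus $\rho(1)=e$ and $\rho(K)=\ln K+O(1)$.

In this section, put $z=(\ln M-nH)/\sigma$ and
$$
\pi_1=\Phi(z),\qquad \pi_2=\Phi\Big(z+\frac{\rho(K)}\sigma\Big)-\Phi(z),
$$
$$
F=\min_{0\le\omega\le\epsilon}\Big\{\omega\ln\frac\omega{\pi_1}+(1-\omega)\ln\frac{1-\omega}{\pi_2}\Big\}.
$$

**Proposition 6.** *Fix $\epsilon\in[0,1)$ and $A>0$, on which the constants may now depend. As $n\to\infty$, statements (a)–(c) hold uniformly in $|z|\le A$ and $K\ge1$, and (d) holds uniformly in $K\ge1$.*

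*(a) $D^*=F+O\big(1/\rho(K)+(\ln n)/\sqrt n\big)$.*

*(b) For non-lattice targets, $D^*=F+o(1)$.*

*(c) If $\epsilon>0$, there is a constant $K_0$ such that, for large $n$, the construction of Sec. IV with polynomially many blocks attains $D^*$ exactly for all $K\ge K_0$. For non-lattice targets it does so for all $K$.*

*(d) The minimum of $D^*$ over all $M$ is $(1-\epsilon)\ln^+\big(\sqrt n/\rho(K)\big)+O(1)$.*

*Proof. Lower bound:* Let $N=MK$. The output distribution has the form $P(y)=k(y)/N$ with integers $k(y)$. We split its I-divergence into increments, as in the quantization method of [16].

A *slot* is a pair $(y,j)$ with $j\ge1$. It has mass $1/N$, *level* $u_j/(NQ(y))$, and cost per unit mass equal to one plus the logarithm of its level. It is of class 1 if $j>K$ and of class 2 otherwise. The slots with $j\le k(y)$ have total cost $\mathbb D(P\|Q)$, and their mass in class 1 is $\omega(P)$.

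Let $L$ be the least cost of any set of $N$ slots whose mass in class 1 is at most $\epsilon$. By Proposition 1, $D^*\ge L$.

Let $s\gamma_i(s)$ be the mass of the slots of class $i$ with level at most $s$. For any $a>0$, a set of slots of class $i$ with mass $x$ costs at least
$$
x(1+\ln a)-\int_0^a\gamma_i(s)\,ds.\tag{15}
$$
Indeed, the integral is the sum of $N^{-1}\ln^+(a/\text{level})$ over the whole class. Equality holds if the set consists of the cheapest slots and $a$ is its largest level.

*Evaluation of $L$:* From $u_j\ge j/e$ we get $\gamma_i\le e$. By (1) and Proposition 4(a),
$$
\gamma_2(s)=\sum_{j\le K}\frac1{u_j}\,g\Big(\ln\frac{sN}{u_j}\Big)\le\frac{C\rho(K)}{\sqrt n}.\tag{16}
$$
These two bounds hold for every $M$. From now on, let $|z|\le A$, so that $\pi_1\asymp1$ and $\pi_2\asymp\min\{\rho(K)/\sqrt n,1\}$.

A word has a slot of level at most $s$ only if $\iota(y)\le\ln(esN)$. There are $O(sN/\sqrt n)$ such words, and for each of them the number of such slots is within one of $sNQ(y)$. Using (2), we obtain
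$$
\gamma_1(s)=G(\ln sM)+O(n^{-1/2}),\qquad \gamma_1(s)+\gamma_2(s)=\Pr(\iota\le\ln esN)+O(n^{-1/2}).
$$
By Berry–Esseen, (1) and Proposition 4(a), both $G(t)$ and $\Pr(\iota\le t)$ equal $\Phi((t-nH)/\sigma)+O(n^{-1/2})$. Moreover, $\Phi(x+y)-\Phi(x)$ has slope $O(\min\{y,1\})$ in $x$. With $\eta=1/\rho(K)+(\ln n)/\sqrt n$, it follows for $K$ above a constant that
$$
\gamma_i(s)=\pi_ie^{O(\eta)},\qquad 1/n\le s\le n.\tag{17}
$$
For the finitely many smaller $K$, (17) follows from (16) and Proposition 4(a).

For a non-lattice target, (13) and $g(t)=\Pr(\iota\le t)-G(t)$ give, uniformly in $t$,
$$
\sigma g(t)=\Phi'\big((t-nH)/\sigma\big)+o(1).\tag{18}
$$
For fixed $K$, we may then replace $O(\eta)$ in (17) by $o(1)$.

Since $n\gamma_i(n)>1$, the cheapest slots of mass $x\le1$ have levels at most $n$. Their cost is thus the supremum of (15) over $a\le n$. By (17) and $\gamma_i\le e$, this supremum is $x\ln(x/\pi_i)+O(\eta)$. Minimizing over the mass in class 1, which ranges over multiples of the exponentially small $1/N$, gives
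$$
L=F+O(\eta).\tag{19}
$$
For a non-lattice target and fixed $K$, the same argument gives $L=F+o(1)$.

*Output distribution:* Take a set of slots with cost $L$. If it contains $(y,j)$ with $j\ge2$, it contains $(y,j-1)$. Otherwise an exchange would lower the cost without adding mass to class 1. The set therefore defines a distribution $P$ with $\mathbb D(P\|Q)=L$ and $\omega(P)\le\epsilon$. Within each class, we break ties by type, then by $j$, then lexicographically. This splits the type classes into at most two additional blocks.

Let $a$ be the largest level in the set. By another exchange, the set contains all slots of class 2 with level below $a$. Thus $s\gamma_2(s)\le1$ for $s<a$, while $a\gamma_2(a)\ge1-\epsilon$. Hence $(1-\epsilon)/e\le a\le C/\pi_2$. Also $P\le eaQ$, because $u_j\ge j/e$.

For $i>M$, the first $i$ words therefore have self-information at most $\ln(ea/P_i)$. Counting them by (1) and Proposition 4(a) gives
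$$
MP_i\le\tau:=Ca/\sqrt n=O(\eta).
$$

*Large $K$, positive $\epsilon$:* For $K\ge K_0$ and large $n$, we have $\tau\le\epsilon$. Proposition 3 gives $\Delta\le\epsilon$, so $D^*=L$.

*Large $K$, zero $\epsilon$:* For $K\ge K_0$ and large $n$, we have $\tau\le1/2$. If $\Delta>0$, Proposition 3 shows that $\Delta<\tau$ and that all loads exceed $1/(2M)$. We move slots so that every load becomes $1/M$.

The excess of an overloaded message is smaller than the probability of its last word $y$, which has $k<K$ slots. The slot $(y,k+1)$ is unused and of class 2, so $k+1\ge aNQ(y)$. The slots of $y$ thus have average cost $\ln(k/(NQ(y)))\ge\ln(a/2)$ per unit mass. We remove the excess from the top slots of $y$, which cost at least this much on average.

We fill each deficit by at most doubling the numbers of slots of the words of that message. The new slots have level at most $2ea$. Every message now owns exactly $K$ slots, one for each seed value. This is a matcher without errors, and its I-divergence is at most $L+(2+\ln4)\tau$.

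*Small $K$:* For $K=1$, the support of $P$ has at most $M$ words, so $\Delta=\omega(P)$ and $D^*=L$. An encoder may ignore its seed, and $F$ varies by $O(1)$ over $1\le K<K_0$. Together with (19), this completes (a).

Now let the target be non-lattice and $K$ fixed. For $j\le K$, let $N_j$ be the number of words with $k(y)\ge j$. By (1) and (18),
$$
N_j=\frac{aN}{u_j}\cdot\frac{\Phi'(z)+o(1)}\sigma .
$$
Suppose $\Delta\ne\omega(P)$. The word $y_i$ of Proposition 3 has $j$ slots with $2\le j<K$, and $M<N_j$. The $N_1-N_2$ words with one slot come after it, so (6) implies $N_1-N_2<jN_j$. For large $n$, this contradicts
$$
\frac1{u_1}-\frac1{u_2}=\frac{3e}4>\frac e2\ge e\Big(1-\frac1j\Big)^{j-1}=\frac j{u_j}.
$$
So $D^*=L=F+o(1)$ for each fixed $K$. This completes (c). It also gives (b), because the remainder in (a) is uniformly small for large $K$ and $n$.

*Minimum over $M$:* The upper bound in (d) follows from (a) with $M=\lceil e^{nH}\rceil$ and $\omega=\epsilon$. For the lower bound, let $M$ be arbitrary. Insert $\gamma_1\le e$ and (16) into (15) and maximize over $a$. A matcher with overflow $\omega\le\epsilon$ then has I-divergence at least
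$$
\omega\ln\frac\omega e+(1-\omega)\ln\frac{(1-\omega)\sqrt n}{C\rho(K)} .
$$
This proves (d) for $\rho(K)\le\sqrt n$. For larger $\rho(K)$, the bound $D^*\ge0$ suffices. ∎

*Remark.* For $K=1$ and $\epsilon=0$, part (d) is the $\frac12\ln n$ law of [2], [3]. A fixed probability of error multiplies this term by $1-\epsilon$. With $r$ random bits, we have $\rho(2^r)\asymp1+r$, so a bounded I-divergence requires $r=\Omega(\sqrt n)$ for every fixed $\epsilon<1$. For lattice targets and bounded $K$, part (a) determines $D^*$ only up to a bounded term.

## VII. Numerical Results

We take the example of [1], with $P_Y(0)=0.2$ and $n=58\,320$. Measured in bits, $nH\approx42\,102.8$ and $\sigma\approx193.2$. The table lists $nH+\sigma\Phi^{-1}(p)$. It omits the bounded term in (14), so the entries are approximations of $m^*$.

| $\epsilon$ | $\delta$ (nats per block) | $p$ | input bits |
|---|---|---|---|
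| $10^{-3}$ | $0$ | $0.001$ | $41\,506$ |
| $0$ | $0.01$ | $0.00995$ | $41\,653$ |
| $10^{-3}$ | $0.01$ | $0.0135$ | $41\,676$ |
| $0$ | $\ln2$ | $0.5$ | $42\,103$ |

In the first row, the output has exactly the target distribution, at a rate about $1.4\%$ below the entropy. For comparison, the better of the two matchers evaluated in [1] guarantees an I-divergence of $0.010$ bits per symbol, or about $580$ bits per block. That matcher is simpler than ours, since it repeats one short inner code.
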